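# Efficiency of Redistribution on Networks with Few or No Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** An owner wants to allocate one item in a social network whose members must be given incentives to invite each other. Zhang, Zhao and Chen observed that deterministic non-deficit mechanisms have no efficiency guarantee in this setting, and asked what prior knowledge could add. We answer this for randomized mechanisms that are truthful in expectation, know an upper bound $n$ on the number of agents, and may leave the item unallocated. With no information about the valuations, which may be unbounded, the optimal approximation ratio for social welfare is $(1+o(1))\ln n/\ln\ln n$. Our mechanism attains it on all networks, and no mechanism does better even on lines. If valuations are independent and the mechanism sees $s$ samples per participant, the optimal ratio is still $\Theta(\log n/\log\log n)$ for every fixed $s$, and a constant ratio requires $s=\Omega(\log n)$. If the owner has $d\ge2$ neighbours, our mechanism can be made exactly budget-balanced at the cost of a factor $d/(d-1)$.

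## 1 Introduction

A resource owner who seeks no profit wants her item to reach someone who values it highly, and wants the money to stay with the agents. In a social network she can contact only her own neighbours. Everybody else has to be invited by a potential competitor.

Zhang, Zhao and Chen [1] introduced this problem and proposed the network-based redistribution mechanism (NRM), which is at least as efficient as the Cavallo mechanism [2] among the owner's neighbours. They argued that no fraction of the optimal welfare can be guaranteed without a deficit, because a line of two agents behaves like bilateral trade [3]. They left open whether prior knowledge about the valuations helps on networks such as trees.

The comparison with bilateral trade suggests an answer. Dütting et al. [4] proved that bilateral trade admits no finite ratio without prior information, even with randomization, whereas one sample gives ratio 2.

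In this paper, we show that networks behave differently in both respects. A seller owns her whole item, but a participant can secure only the winning probability that she would get by inviting fewer people. We keep these probabilities small, and buy them back when much higher bids arrive. This gives a sublogarithmic ratio without any prior information. On the other hand, on a long line too many agents can demand compensation, and a few samples do not reveal which of them matter.

Diffusion auctions began with Li et al. [5], whose mechanism compensates the agents on whom the winner's participation depends. Gu et al. [6] redistribute the revenue of such auctions without changing the allocation. Known distributions have been used to approximate revenue [7, 8]. The closest work on efficiency is the probabilistic diffusion mechanism of Zhang et al. [9]. It assumes valuations in $[0,1]$, and its guarantee has an additive error: on a line with valuations $0$ and $v$, its welfare is $v^2$. For unrestricted valuations, we know of no published ratio sublinear in $n$ on all networks.

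We use several standard ideas. Our payments are Myerson's [10], geometric price levels come from online search [11], and paying to cancel an earlier promise comes from the buyback problem [12]. Handing the surplus to an excluded agent is due to Faltings [13].

Our contributions concern mechanisms that are truthful in expectation and know a bound $n$ on the number of agents. First, for all large $n$ we give a prior-free, individually rational and non-deficit mechanism with ratio $(1+o(1))\ln n/\ln\ln n$ on every network. Second, we prove that ratio $R$ with $s$ samples per agent requires $(s+1)R\ln(2R)=\Omega(\log n)$, even on lines with independent valuations. For $s=0$, the lower bound matches our mechanism including the leading constant. Third, we return the entire surplus to the agents when the owner has at least two neighbours.

Section 2 gives the model, and Section 3 explains why the guarantee of NRM has to be relaxed. Section 4 presents the mechanism, its properties and the lower bound. Section 5 redistributes the surplus, and Section 6 concludes.

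## 2 Preliminaries

An owner $o$ has one item and a known set of neighbours. There are at most $n$ agents, and $n$ is public. Agent $i$ has a private valuation $v_i\ge0$ and a private neighbour set $r_i$. She reports a bid and invites a subset of $r_i$. The *participants* are the agents reachable from $o$ along invitations. As in [5, 6], the mechanism sees only their reports.

We use the following notation for the reported graph.

- Agent $k$ is an *ancestor* of $i\ne k$ if every path from $o$ to $i$ passes through $k$.
- $V_k$ consists of $k$ and the agents of whom she is an ancestor.
- $O_k$ is the set of participants outside $V_k$.

The ancestors of an agent form a chain, and any two sets $V_k$ are nested or disjoint. Neither $O_k$ nor the set of ancestors of $k$ depends on the report of $k$. Adding invitations never gives an existing participant a new ancestor.

**Definition 2.1.** A mechanism gives each participant a winning probability $\pi_i$ and an expected payment $p_i$. It is *feasible* if $\sum_i\pi_i\le1$. The utility of $i$ is $\pi_iv_i-p_i$, and the social welfare is $SW=\sum_i\pi_iv_i$.

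We consider only feasible mechanisms.

**Definition 2.2.** A mechanism is

- *individually rational* (IR) if a truthful bid gives non-negative utility, whatever the agent's invitations and the other reports;
- *incentive compatible* (IC) if bidding truthfully and inviting all neighbours maximizes utility, whatever the other reports;
- *non-deficit* (ND) if $\sum_ip_i\ge0$ for all reports, and *budget-balanced* if equality always holds.

These definitions take expectations over the mechanism's lottery, but IR and ND can then be met in every outcome. Let $A$ be the sum of the positive $p_i$. If an agent with $p_i>0$ wins, charge her $p_i/\pi_i$, and give a share $|p_j|/A$ of this amount to each $j$ with $p_j<0$. The charge is at most her bid, the shares sum to at most one, and all expected payments are unchanged.

**Definition 2.3.** A *mechanism with $s$ samples* also sees $s$ independent draws from each participant's distribution, which she cannot alter. It is IR, IC or ND if it is so for every fixed collection of samples. It has *ratio* $R$ on a class of networks if
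$$\mathbb E[SW]\ge \mathbb E[\max_iv_i]/R$$
under truthful reports, for every network in the class and all independent distributions with finite means.

The maximum is over all agents reachable in the true network. For $s=0$, the condition says that $SW\ge\max_iv_i/R$ on every profile.

## 3 The Cavallo Guarantee in Social Networks

NRM always obtains at least the highest valuation among the owner's neighbours. We first show that insisting on this rules out any approximation, even with randomization. This is the phenomenon of [4, Theorem 1]. We include a proof because our item may remain unallocated.

**Proposition 3.1.** *An IR, IC and ND mechanism without samples whose welfare is always at least the highest valuation among the owner's neighbours has no finite ratio, even on lines with two agents.*

*Proof.* Consider the line $o\to a\to b$ and suppose that the ratio is $R$. By not inviting $b$, agent $a$ gets the item for certain with an arbitrarily small bid. So her utility is at least $v_a$.

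Let $M\ge1$. At valuations $(M,2RM)$, the ratio forces $\pi_b\ge1/(2R)$. At valuations $(1,2RM)$, agent $a$ can bid $M$, so her utility is at least
$$M-(M-1)\Big(1-\frac1{2R}\Big)\ge \frac M{2R}.$$
By ND, when $v_a=1$, agent $b$ with valuation $v\ge2R$ pays $p_b(v)\ge v/(4R^2)-1$.

However, IC and IR give $p_b(v)\le t+v(\pi_b(v)-\pi_b(t))$ for all $t<v$. Since $\pi_b$ is non-decreasing and bounded, $p_b(v)=o(v)$. This is a contradiction. ∎

Thus we must not promise the whole item to the first agents who arrive.

## 4 Compensated Lottery Mechanism

Fix $\delta>0$ and set
$$R=(1+\delta)\frac{\ln n}{\ln\ln n},\qquad \eta=\frac1{\ln R},\qquad K=\frac{\eta R}{2},\qquad J=\lceil\log_K(nR)\rceil,\qquad D=K^J.$$
As $n\to\infty$, we have $\eta\to0$, $K=R^{1-o(1)}$, $\ln n=R^{1+o(1)}$ and $J/R\to1/(1+\delta)$. We assume that $n$ is large enough that $K\ge2$, $J\ge5$ and
$$\frac{J+1}{R}+9\eta\le1,\qquad \frac1R+\eta+\frac{2J\eta R^2(1+\ln n)}{K^5}\le1. \tag{1}$$

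Until Section 4.2, $v_i$ denotes the bid of $i$. A *level* is an integer power of $K$. The level of an agent is the largest level not exceeding her bid, or $0$ if she bids $0$. For a level $\lambda$, an agent is *$\lambda$-high* if she bids at least $\lambda$. She is *$\lambda$-covered* if she and one of her ancestors are both $\lambda$-high.

For each participant $k$ we define the following.

- $P_k$ is the highest level in $O_k$, or $0$ if $O_k$ is empty.
- A level $\lambda>0$ is *open* to $k$ if $\lambda\ge P_k$ and no ancestor of $k$ is $\lambda$-high. Every level above an open level is open.
- $m_k(\lambda)$ and $q_k(\lambda)$ are the numbers of $\lambda$-high and $\lambda$-covered agents in $O_k$.
- An invitation of $k$ *reaches* the agents of $V_k\setminus\{k\}$ who can be reached from the invitee by a path avoiding $k$. It is *$\lambda$-safe* if it reaches nobody of level above $\lambda$.
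- $c_k(\lambda)$ is the number of $\lambda$-high agents reached by at least one $\lambda$-safe invitation of $k$.

Agent $k$ receives two offers at each open level:
$$x_k(\lambda)=\min\Big\{\frac1R,\frac{\eta}{m_k(\lambda)+1}\Big\},\qquad z_k(\lambda)=\frac{\eta\,c_k(\lambda)}{c_k(\lambda)+q_k(\lambda)+m_k(\lambda)/R},$$
where $z_k(\lambda)=0$ if $c_k(\lambda)=0$. Let $X_k(t)$ and $Z_k(t)$ be the maxima of $x_k(\lambda)$ and $z_k(\lambda)$ over the open levels $\lambda\le t$, or $0$ if there is none. These *curves* are non-decreasing and vanish below $P_k$.

Next we define the quantity that finances compensation. Let $\Lambda$ be the highest level of a participant, and suppose that $\Lambda>0$. Let $H$ be the set of $\Lambda$-high agents, and let $T\subseteq H$ consist of those who are not $\Lambda$-covered. Pick $w\in T$ and put $Y=P_w$. The choice of $w$ is immaterial, because $|T|\ge2$ implies $P_i=\Lambda$ for all $i\in T$. If $\Lambda=0$, put $Y=0$.

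Let $Y_k$ be the value of $Y$ when the bid of $k$ is replaced by $0$ and her invitations are kept. Her two *cutoffs* are
$$\alpha_k=\frac{Y_k}{D},\qquad \beta_k=\max\Big\{\alpha_k,\ \min\Big\{DP_k,\frac{Y_k}{K^5}\Big\}\Big\}.$$

> **Compensated Lottery Mechanism (CLM)**
>
> For each participant $k$ and each pair $(F,\tau)\in\{(X_k,\alpha_k),(Z_k,\beta_k)\}$:
>
> 1. If $v_k\ge\tau$, add $F(v_k)$ to her winning probability and charge her $v_kF(v_k)-\int_0^{v_k}F(t)\,dt$.
> 2. If $v_k<\tau$, pay her the compensation $\int_0^{\tau}F(t)\,dt$.

Intuitively, the first curve gives a small chance to an agent who reaches a level before her ancestors do. Any agent on a long chain can claim this offer by ending the chain, so we can afford to buy it back only when it is $J$ levels out of date. The second curve gives a larger chance, but only to an agent who brings in somebody of her own level. Few ancestors of $w$ can claim it, so it can be bought back much sooner.

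For example, take a line with bids $K,K^2,\dots,K^t$, where $J+3\le t<n$. Then $Y=K^{t-1}$, and each of the last $J+2$ agents wins with probability $1/R$. An earlier agent in position $e\ge2$ receives $(K^{t-1-J}-K^e)/R$, which the last agent's payment of $K^t/R$ covers for all of them together. Now append an agent who bids $K^{t+1}/2$. She is covered and gets nothing, but her inviter's probability rises by $\eta$.

### 4.1 Properties of CLM

We begin with incentives.

**Lemma 4.1.** *The curves and cutoffs of $k$ do not depend on her bid, and do not decrease when she adds invitations.*

*Proof.* The quantities $P_k$ and $m_k$ and the open levels do not depend on her report. All ancestors of an agent in $O_k$ lie in $O_k$, so $q_k$ does not depend on her bid. New invitations can only remove ancestors, so they cannot increase $q_k$. The set reached by one invitation depends neither on her bid nor on her other invitations, so new invitations cannot decrease $c_k$. This proves the claim for the curves.

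For the cutoffs, it suffices to show that $Y$ does not decrease when invitations are added and bids are fixed. We may assume that $\Lambda>0$ in the smaller graph, and take $w\in T$ there. If $\Lambda$ stays the same, then $w$ stays in $T$ and $O_w$ can only grow. If $\Lambda$ increases, then every member $w'$ of the new $T$ is a new participant. Hence $w\in O_{w'}$, and the new $Y$ is at least the old $\Lambda$, which is at least the old $Y$. ∎

**Theorem 4.2.** *CLM is individually rational and incentive compatible.*

*Proof.* Fix the invitations of $k$, let $v$ be her valuation, and consider one pair $(F,\tau)$. A bid $b\ge\tau$ gives utility
$$(v-b)F(b)+\int_0^bF\le\int_0^vF,$$
because $F$ is non-decreasing. A bid below $\tau$ gives $\int_0^\tau F$. The truthful bid gives $\int_0^{\max\{v,\tau\}}F$, which is non-negative and at least both amounts. By Lemma 4.1, this integral is largest when she invites all her neighbours. Adding the two pairs proves the theorem. ∎

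If $\Lambda=0$, nothing is allocated or paid, so assume $\Lambda>0$ from now on. Let $\mu$ be the total winning probability of $T$.

**Lemma 4.3.** *We have $1/R\le\mu\le2\eta$. Moreover, either $\mu\ge\eta/2$ or every agent in $H$ wins with probability at least $1/R$.*

*Proof.* For $i\in T$, the level $\Lambda$ is open and both cutoffs are at most $\Lambda\le v_i$. Write $m_i,q_i,c_i$ for the counts at level $\Lambda$, and let $N=|H|-|T|$.

The sets $V_i$ with $i\in T$ are disjoint and cover $H$, and all invitations are $\Lambda$-safe. Hence
$$\sum_{i\in T}c_i=N,\qquad c_i+q_i=N,\qquad |T|\le m_i+1\le|H|.$$
Since $x_i(\lambda)$ is non-decreasing in $\lambda$, we have $X_i(v_i)=x_i(\Lambda)\le\eta/|T|$. If $|T|=1$, then $Z_w(v_w)\le\eta$. Otherwise $\Lambda$ is the only open level at most $v_i$, and
$$\sum_{i\in T}Z_i(v_i)=\sum_{i\in T}z_i(\Lambda)\le\eta.$$
Thus $\mu\le2\eta$. For the remaining claims there are three cases.

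- If $|H|>\eta R$, then $x_i(\Lambda)\ge\eta/|H|$ and $z_i(\Lambda)\ge\eta c_i/(2|H|)$. So $\mu\ge\eta(|T|+N/2)/|H|\ge\eta/2$.
- If $|H|\le\eta R$ and $N\ge1$, then $m_i/R\le1$. So $\mu\ge\eta N/(N+1)\ge\eta/2$.
- If $|H|\le\eta R$ and $N=0$, then $T=H$ and $x_i(\Lambda)=1/R$ for every $i\in H$.

As $\eta/2=K/R\ge1/R$, each case gives $\mu\ge1/R$. ∎

Setting a bid outside $H$ to zero changes neither $H$ nor $T$. Therefore
$$k\notin H\ \Longrightarrow\ Y_k\le Y,\ \text{ with equality if the level of $k$ is below $Y$}. \tag{2}$$

**Theorem 4.4.** *CLM is feasible.*

*Proof.* Call an agent outside $T$ with positive winning probability a *holder*. The level of a holder $k$ is open to her. It is below $\Lambda$, since otherwise she would belong to $T$. Thus $P_k<\Lambda$, and $k$ is an ancestor of $w$.

The holders therefore form a chain in $O_w$, and their levels are at most $Y$. Since each holder's level is open to her, these levels strictly increase along the chain.

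By (2), every holder either has level $Y$, or has $Y_k=Y$ and bids at least $\alpha_k=Y/D$. So all their levels lie in $[Y/D,Y]$. There are at most $J+1$ holders, and the first curve gives them at most $(J+1)/R$ in total.

Every holder $k$ except the first has an earlier holder in $O_k$, so $DP_k\ge Y$. If her level is below $Y$, this gives $\beta_k=Y/K^5$. Hence she gets probability from the second curve only if her level is one of the six levels in $[Y/K^5,Y]$. Including the first holder, the second curve gives the holders at most $7\eta$.

With Lemma 4.3, the total probability is at most $(J+1)/R+9\eta$, which is at most $1$ by (1). ∎

Next we show that the payments of $T$ cover all compensation.

**Theorem 4.5.** *CLM runs no deficit.*

*Proof.* All charges in step 1 are non-negative. The curves of each $i\in T$ vanish below $P_i=Y$, so she is charged at least $Y$ times her winning probability. By Lemma 4.3, the charges total at least $Y/R$.

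An agent $k$ who receives compensation has $v_k<\beta_k\le Y_k\le\Lambda$. Thus $k\notin H$, and $Y_k\le Y$ by (2). We bound the compensation in three parts, using $D\ge nR$.

First, compensation on the first curve totals at most $nY/(DR)\le Y/R^2$.

Second, compensation on the second curve to agents with $\beta_k\le Y/D$ totals at most $n\eta Y/D\le\eta Y/R$.

Third, consider a compensated agent with $\beta_k>Y/D$. Then $P_k>Y/D^2$ and $\beta_k\le Y/K^5$. Her compensation on the second curve is at most
$$\frac{Y}{K^5}\sum_\lambda z_k(\lambda),$$
where $\lambda$ ranges over the levels in $(Y/D^2,Y/K^5]$ that are open to her. This interval contains at most $2J$ levels.

Fix such a level $\lambda$. Since $\lambda<\Lambda$, every $k\notin H$ to whom it is open is an ancestor of $w$. Let $k_1,\dots,k_h$ be the ancestors of $w$ in order, and put $k_{h+1}=w$.

An invitation of $k_j$ that reaches an agent of $V_{k_{j+1}}$ must reach $k_{j+1}$. It then also reaches $w$, so it is not $\lambda$-safe. The agents counted by $c_{k_j}(\lambda)$ therefore lie in $O_{k_{j+1}}\setminus O_{k_j}$. Omitting the argument $\lambda$, we obtain
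$$m_{k_{j+1}}\ge m_{k_j}+c_{k_j}.$$
Consequently, when $c_{k_j}>0$,
$$z_{k_j}\le\eta R\,\frac{c_{k_j}}{c_{k_j}+m_{k_j}}\le\eta R\sum_{t=m_{k_j}+1}^{m_{k_{j+1}}}\frac1t.$$
The ranges of summation for different $j$ are disjoint, so $\sum_jz_{k_j}\le\eta R(1+\ln n)$. The third part is thus at most $2J\eta R(1+\ln n)Y/K^5$.

By (1), the three parts sum to at most $Y/R$. ∎

**Theorem 4.6.** *For every $\delta>0$ and all sufficiently large $n$, CLM satisfies*
$$SW\ge\frac{\ln\ln n}{(1+\delta)\ln n}\,\max_iv_i$$
*on every truthful profile of every network with at most $n$ agents.*

*Proof.* We apply Lemma 4.3. If every agent in $H$ wins with probability at least $1/R$, then so does a highest bidder. Otherwise $SW\ge\eta\Lambda/2=K\Lambda/R\ge\max_iv_i/R$. ∎

### 4.2 Efficiency Impossibility

We now show that CLM is asymptotically optimal, and that few samples cannot improve its order. The proof uses a line made of long blocks, each with a larger valuation than the last. Before a block shows a non-zero sample or bid, any of its agents could be the one on whom the optimal welfare depends. Each of them can therefore secure a winning probability of about $1/R$, and there are too many to compensate.

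**Theorem 4.7.** *Suppose that an IR, IC and ND mechanism with $s\ge0$ samples has ratio $R\ge1$ on lines with at most $n$ agents. Then*
$$(s+1)R\ln(2R)\ge c\ln n$$
*for an absolute constant $c>0$. For fixed $s$ and $n\to\infty$,*
$$R\ge\frac{1-o(1)}{\kappa(s+1)}\cdot\frac{\ln n}{\ln\ln n},$$
*where $\kappa=1$ if $s=0$ and $\kappa=2$ otherwise.*

*Proof.* Fix $0<\gamma\le1/10$. Let $B$ be the least integer greater than $(1+2\gamma)(s+1)R/(1-5\gamma)$, and put
$$L=\frac{2\ln(1/\gamma)}{\gamma^3}R^\kappa,\qquad \ell=\Big\lceil\frac{\ln(1/\gamma)}{\gamma}L^B\Big\rceil,\qquad \rho=\frac{\ln(1/\gamma)}{(s+1)\ell}.$$
Then $L\ge2$, $\ell\le L^{B+1}$ and $(s+1)\rho\le\gamma/L^B$. We show that $B\ell>n$. Suppose not.

The *hard instance* is a line of $B$ consecutive blocks with $\ell$ agents each. An agent in block $e$ has valuation $L^e$ with probability $\rho$, and $0$ otherwise.

For an agent $j$ in block $e$, let $E_j$ be the event that her own samples are zero, and that all valuations and samples of her predecessors in block $e$ are zero. Let $y_j$ be her winning probability when she bids $\gamma L^e$ and does not invite her successor, averaged over the hard instance conditioned on $E_j$.

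*Step 1: $y_j\ge(1-2\gamma)/R$.* Put $\varphi=1$ if $s=0$, and $\varphi=\gamma/(sR)$ otherwise. Consider another instance, in which the line ends at $j$. The earlier blocks are distributed as before, and her predecessors in block $e$ always have valuation zero. Her own valuation is $\gamma L^e$ with probability $\varphi$, and zero otherwise.

The expected optimum is at least $\varphi\gamma L^e$. The earlier blocks contribute at most $\sum_{f<e}\rho\ell L^f\le2\rho\ell L^{e-1}$ to the expected welfare.

Some sample of $j$ is non-zero with probability at most $s\varphi$. Conditioned on her samples being zero and her valuation being positive, the mechanism's input has exactly the distribution that defines $y_j$. Hence
$$\frac{\varphi\gamma L^e}{R}\le2\rho\ell L^{e-1}+\varphi\gamma L^e(y_j+s\varphi).$$
Our parameters satisfy $s\varphi\le\gamma/R$ and $2\rho\ell/(\varphi\gamma L)\le\gamma/R$, which proves the step.

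*Step 2: she keeps this probability unless she is compensated.* In the hard instance, fix all samples and all valuations except that of $j$. Let $u_j(v)$ and $\pi_j(v)$ be her truthful utility and winning probability at valuation $v$. Let $y$ be her winning probability if she bids $\gamma L^e$ and does not invite her successor.

By IR, this deviation costs her at most $\gamma L^ey$. So IC gives $u_j(L^e)\ge(1-\gamma)L^ey$. At valuation zero she can bid $L^e$, so IC also gives $u_j(0)\ge u_j(L^e)-L^e\pi_j(L^e)$. Since $L^e\ge1$ and $u_j(0)\ge0$,
$$\pi_j(L^e)\ge(1-\gamma)y-u_j(0).$$
Her valuation is independent of everything we fixed. Averaging over $E_j$ gives
$$\Pr[j\text{ wins}]\ge\rho\Pr[E_j]\,(1-\gamma)y_j-\rho\,\mathbb E[u_j(0)]. \tag{3}$$

*Step 3: there is too little money for compensation.* By ND, the agents' total expected utility is at most $\mathbb E[SW]\le L^B$. All utilities are non-negative, so $(1-\rho)\sum_j\mathbb E[u_j(0)]\le L^B$. Therefore
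$$\rho\sum_j\mathbb E[u_j(0)]\le2\gamma.$$

Within one block,
$$\sum_j\rho\Pr[E_j]=\rho(1-\rho)^s\,\frac{1-(1-\rho)^{(s+1)\ell}}{1-(1-\rho)^{s+1}}\ge\frac{(1-\gamma)^2}{s+1}.$$
Here we used $s\rho\le\gamma$, $(s+1)\rho\ell=\ln(1/\gamma)$ and $1-(1-\rho)^{s+1}\le(s+1)\rho$.

Summing (3) over all agents and applying Step 1 yields
$$1\ge\frac{B(1-\gamma)^3(1-2\gamma)}{(s+1)R}-2\gamma\ge\frac{B(1-5\gamma)}{(s+1)R}-2\gamma>1,$$
a contradiction. Thus $n<B\ell$, and
$$\ln n<\ln B+(B+1)\ln L. \tag{4}$$

For $\gamma=1/10$ we have $B=O((s+1)R)$ and $\ln L=O(\ln(2R))$, which gives the first claim. In particular, $R\to\infty$ as $n\to\infty$ when $s$ is fixed. For fixed $s$ and $\gamma$, inequality (4) then gives
$$\ln n\le(1+o(1))\,\frac{1+2\gamma}{1-5\gamma}\,\kappa(s+1)R\ln R.$$
We may assume $R\le\ln n$, so that $\ln R\le\ln\ln n$. Letting $\gamma\to0$ proves the second claim. ∎

The proof uses ND only in expectation over the hard instance. Allowing deficits that cancel on average would therefore not help.

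**Corollary 4.8.** *Consider IR, IC and ND mechanisms on lines, on trees, or on all networks, with at most $n$ agents. In each class:*

1. *The optimal ratio without samples is $(1+o(1))\ln n/\ln\ln n$.*
2. *For every fixed number of samples per agent, the optimal ratio is $\Theta(\log n/\log\log n)$.*
3. *A constant ratio requires $\Omega(\log n)$ samples per agent.*

*Proof.* CLM applies to each class and can ignore the samples. Each class contains the lines, so Theorem 4.7 applies as well. ∎

## 5 Redistribution of the Surplus

CLM may leave money with the owner. Suppose now that she has $d\ge2$ neighbours. Following Faltings [13], choose one of them, $g$, uniformly at random. Delete $g$ and her invitations, run CLM on the agents who remain reachable, and give the surplus to $g$.

**Theorem 5.1.** *Let $\delta>0$, let $n$ be sufficiently large, and suppose that the owner has $d\ge2$ neighbours. The mechanism above is IR, IC and budget-balanced. On every truthful profile, the agents' total expected utility is at least*
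$$\frac{d-1}{d}\cdot\frac{\ln\ln n}{(1+\delta)\ln n}\,\max_iv_i.$$

*Proof.* The choice of $g$ does not depend on the reports, so fix it. The surplus is non-negative and does not depend on the report of $g$. Whether another agent remains reachable does not depend on her own report, and if she does, Theorem 4.2 applies to her. Hence the mechanism is IR and IC. It is budget-balanced by construction, so total utility equals welfare.

A highest bidder is lost only if she lies in $V_g$. The owner's neighbours have no ancestors, so their sets $V_g$ are disjoint. She therefore survives with probability at least $(d-1)/d$, and Theorem 4.6 gives the bound. ∎

With the payment rule of Section 2, the budget balances in every outcome. The proof of Theorem 4.7 is unchanged if the owner has a fixed number of additional neighbours with valuation zero. So the order of Theorem 5.1 is also optimal.

## 6 Conclusion

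We determined how much efficiency a non-deficit mechanism can guarantee in a social network without prior information. For mechanisms that are truthful in expectation and know a bound $n$ on the number of agents, the best ratio is $(1+o(1))\ln n/\ln\ln n$. Lines are asymptotically the hardest networks, and a fixed number of samples per agent improves the ratio by at most a constant factor.

Several questions remain. We have not shown that $O(\log n)$ samples suffice for a constant ratio, and our lower bound does not apply when the distributions are known exactly. CLM needs the bound $n$, and our analysis requires $n$ to be very large. We also do not know whether the same ratio is achievable by a lottery over deterministic IC mechanisms, or with exact budget balance when the owner has only one neighbour.
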